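# Optimal given-data estimation of the sorted profile of binned Sobol' indices

Claude

*Autonomous unpublished manuscript*

## Abstract

For a model with very many inputs, it is natural to ask how much variance the $k$ most influential inputs explain. Portone et al. observed that sums of binned given-data Sobol' index estimates answer this question poorly, because noise accumulates over the inputs. We determine how well any method can answer it. We assume a bounded output with variance bounded below, a large number $d$ of independent inputs with unknown laws, $M$ bins per input of probability at least $(\log d)^2/d$ each, and $N\le d^2$ samples.

Under these assumptions we find the minimax $\ell_1$ error for the sorted vector of binned first-order indices, up to constant factors. It tends to zero exactly when
$$N\gg \frac{d}{\log d}+\frac{d\sqrt M}{(\log d)^{3/2}},$$
and a one-pass estimator attains it. By contrast, consistently selecting the most influential inputs requires $N\gg d\sqrt M$ in the worst case. Between these two scales the whole profile can be recovered, even for models on which no selection rule beats random guessing asymptotically.

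## 1 Introduction

Variance-based sensitivity analysis is often used to decide how many inputs deserve attention, and which ones. The first decision depends only on the *profile* of the first-order Sobol' indices, meaning their values in decreasing order. The second also requires their labels.

This paper studies both decisions under the following conditions:

- The number of inputs is comparable to the number of samples, or larger.
- Only unstructured input-output samples are available, and the input laws are unknown.

Binned given-data estimators [2] suit these conditions, and Portone et al. [1] extended them to arbitrary partitions and streaming data. They show that cumulative sums of the sorted estimates can far exceed one, and they propose a screening threshold. They also caution that the retained sums do not accurately estimate the explained variance. Their analysis leaves open how much of this difficulty is intrinsic.

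Other given-data estimators have a detailed theory for a fixed number of inputs [3, 4], and designed experiments can improve accuracy for small indices [5, 6]. In linear models, the total explained variance can be estimated from fewer samples than inputs [7]. However, these results do not address the profile. To our knowledge, no minimax rate for it is available.

The closest results concern other statistical models. Valiant and Valiant [8] showed that a sorted probability vector on $d$ symbols can be learned from order $d/\log d$ samples. Han, Jiao and Weissman [9] obtained the optimal rate by local moment matching, and our estimator follows their scheme. Polynomial approximation and moment-matched priors were developed for Gaussian models in [10, 11], and sorted means are studied in [12]. That counting effects can be easier than identifying them was shown in [13]. Our lower bound also borrows coordinatewise replacement of priors in regression [14] and the Fourier construction familiar from deconvolution [15].

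The moment estimators in this literature use independent coordinates with a known noise law. Here all indices share one output, and the noise law depends on an unknown function. Each index is also the squared norm of an $M$-dimensional vector, which changes the rate. Under the assumptions of Section 2, our contributions are:

- A one-pass estimator of the profile, which is consistent with fewer samples than inputs when $M=o((\log d)^3)$.
- A lower bound that matches it in $N$, $d$ and $M$, including all logarithms, and holds already for a single cumulative sum.
- Matching bounds for selecting inputs, which show that this task admits no logarithmic gain.
- A proof that, for fixed $M$ and $1\ll N\ll d$, no screening threshold applied to the estimator of [1] recovers the profile in the worst case.

Section 2 defines the problem and Section 3 gives the estimator. Section 4 describes the lower bounds, Section 5 relates the results to the applications in [1], and Section 6 concludes. Precise statements and proofs are in the appendices.

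## 2 Background

Let $Y=f(X_1,\dots,X_d)$ with independent inputs, and suppose that we observe $N$ independent copies of $(X,Y)$. The range of each input is divided into $M$ bins, fixed before sampling. Let $1_{ib}$ indicate that $X_i$ lies in its $b$th bin, and put $p_{ib}=\mathbb E1_{ib}$. The fixed-partition index of [1] is
$$S_i=\frac{V_i}{\mathbb V(Y)},\qquad V_i=\mathbb V\big(\mathbb E[Y\mid \text{bin of }X_i]\big)=\sum_{b=1}^M\frac{\operatorname{Cov}(Y,1_{ib})^2}{p_{ib}}.$$
Bessel's inequality gives $\sum_iS_i\le1$. Write $S_{(1)}\ge\dots\ge S_{(d)}$ for the profile and $c_k=S_{(1)}+\dots+S_{(k)}$ for its cumulative sums.

We measure the error of an estimated profile by $\sum_k|\hat S_{(k)}-S_{(k)}|$. This bounds the error in every $c_k$. The *regret* of a selected set $A$ of $k$ inputs is $c_k-\sum_{i\in A}S_i$.

Throughout, $\ell=\log d$ and $d$ exceeds an absolute constant. For a known $\sigma\in(0,1]$, we assume
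$$|Y|\le1,\qquad \mathbb V(Y)\ge\sigma^2,\qquad p_{ib}\ge \ell^2/d,\qquad 2\le M\le d/\ell^2,\qquad N\le d^2. \tag{1}$$
Put $\psi(x)=\min\{x,\sqrt x\}$ and $\tau=d\sqrt{M\ell}/N$. The rates for the two tasks will be
$$\rho=\min\Big\{1,\ \sqrt{\frac d{N\ell}}+\frac{\psi(\tau)}{\ell}\Big\},\qquad \rho_{\rm sel}=\min\Big\{1,\ \sqrt{\frac dN}+\frac{d\sqrt M}N\Big\}.$$

## 3 Methods

The estimator first groups inputs whose indices are roughly equal. It then estimates moments of the indices within each group and fits a profile to those moments. The absolute constants $c_0,c_*,C_*$ below are fixed in Appendix A.

### 3.1 Profile estimation with streaming data

Let $n=\lfloor N/6\rfloor$, and divide the stream into three consecutive parts of $2n$ samples.

**Step 1: normalization.** Use the first part to compute the bin frequencies $\hat p_{ib}$ and the sample variance $\hat\sigma^2$ of $Y$. Read later samples in disjoint pairs $(X,Y),(X',Y')$. Each pair gives a vector $\xi=(\xi_1,\dots,\xi_d)\in(\mathbb R^M)^d$ with entries
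$$\xi_{ib}=\frac{(Y-Y')(1_{ib}-1'_{ib})}{2\sqrt{\hat p_{ib}}}.$$

**Step 2: grouping.** From the $n$ pairs in the second part, compute
$$T_i=\frac1{n(n-1)}\sum_{s\ne t}\langle\xi_i^s,\xi_i^t\rangle .$$
Define
$$\Delta=\frac{\sqrt{M\ell}+\ell}N,\qquad w(x)=\Delta+\sqrt{\frac{x\ell}N},\qquad v_0=0,\quad v_{j+1}=v_j+w(v_j).$$
Place input $i$ in group $G_j$ if $\max\{T_i,0\}\in[v_j,v_{j+1})$. This group has the window $I_j=[v_j-w_j,v_j+w_j]\cap[0,\infty)$, where $w_j=C_*w(v_j)$.

**Step 3: moments.** Let $K=\lfloor c_*\ell\rfloor$. Divide the third part into $2K$ batches of $\lfloor n/(2K)\rfloor$ pairs, and let $Z^1,\dots,Z^{2K}$ be the batch means of $\xi$. For $1\le k\le K$, compute
$$U_{jk}=\sum_{i\in G_j}\frac1{(2K)!}\sum_{\pi}\prod_{a=1}^k\frac{\langle Z_i^{\pi(2a-1)},Z_i^{\pi(2a)}\rangle-v_j}{w_j},$$
where $\pi$ ranges over the permutations of the batches.

**Step 4: fitting.** Consider nonnegative measures $\mu_j$ on $I_j$ of mass $|G_j|$, subject to $\sum_j\int x\,d\mu_j\le2$. Among these, choose $(\hat\mu_j)$ to minimize the convex function
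$$\Phi(\mu)=\sum_jw_j\sum_{k=1}^K\left|\int\Big(\frac{x-v_j}{w_j}\Big)^kd\mu_j-U_{jk}\right|.$$
Let $F$ be the nonincreasing quantile function of $\sum_j\hat\mu_j$, defined on $[0,d]$. Return
$$\hat S_{(k)}=\frac1{\max\{\hat\sigma^2,\sigma^2\}}\int_{k-1}^kF(u)\,du .$$
If $\rho\ge c_0$, some $\hat p_{ib}$ vanishes, or the constraints are infeasible, return zeros.

The pass stores $O(dM\log d)$ numbers, because $T_i$ is determined by $\sum_s\xi_i^s$ and $\sum_s|\xi_i^s|^2$.

### 3.2 Accuracy

Appendix A proves the following conclusions under (1).

***Profile.*** *With probability at least $1-d^{-1/10}$, the profile error is $O(\rho/\sigma^2)$ (Theorem 4).*

***Selection.*** *Choosing the $k$ inputs with the largest $T_i$ gives expected regret $O(\rho_{\rm sel}/\sigma^2)$ (Theorem 5).*

The main step is Lemma 3. Although the $d$ inputs share one output, the full vector $\xi$ has bounded covariance. Tensor powers of this bound control every moment estimate, without any knowledge of the noise law.

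## 4 Analytical investigations

### 4.1 Test problems and lower bounds

Appendix B constructs deterministic models with uniform inputs, equal bins and outputs in $\{-1,1\}$. Their binned indices equal their true first-order indices. The following limits therefore apply even when there is no partition bias.

***Profile.*** *Every estimator of $c_{\lfloor d/2\rfloor}$ has error of order at least $\rho$, with probability at least $1/3$, on one of these models (Theorem 8).*

***Selection.*** *Every rule that selects $\lfloor d/2\rfloor$ inputs has expected regret of order at least $\rho_{\rm sel}$ on one of these models (Theorem 9).*

### 4.2 Discussion

Fix $\sigma$ and let $d\to\infty$. Uniformly consistent profile estimation under (1) is possible exactly when $\rho\to0$. Equivalently, $N/N_*\to\infty$, where
$$N_*=\frac d\ell+\frac{d\sqrt M}{\ell^{3/2}}.$$
Using up to $\log d$ bins therefore costs no more, in order, than using two.

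The exponent $3/2$ has a simple interpretation. For $M\ge\ell$, simultaneous confidence intervals for small indices have width $\sqrt{M\ell}/N$. Near the endpoint zero, polynomials of degree $\ell$ resolve a scale that is $\ell^2$ times finer. Equating this scale with the index size $1/d$ gives $N=d\sqrt M/\ell^{3/2}$.

## 5 Implications for analog neural networks

Both studies in [1] use $M=50$, and their sample sizes lie between the two scales.

| Network | $d$ | $N_*$ | $N$ used in [1] | $d\sqrt M$ |
|---|---|---|---|---|
| Satellite detection | 10,696 | $3.8\times10^3$ | $5\times10^4$ | $7.6\times10^4$ |
| CIFAR-10 | 174,128 | $4.4\times10^4$ | $7.5\times10^5$ | $1.2\times10^6$ |

This suggests estimating how many weights matter separately from deciding which ones do. The comparison is only indicative. Our bounds are worst-case, their constants are not optimized, and the tail bins of an equidistant partition may violate (1). We have not tested the estimator numerically.

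## 6 Conclusions

Under (1), we determined the minimax rates for estimating the profile of binned Sobol' indices and for selecting influential inputs. The profile can be learned with fewer samples than selection requires, by a factor of order $\min\{\sqrt M\log d,(\log d)^{3/2}\}$. No larger gain is possible.

Two questions remain open here. One is the optimal rate for an individual $c_k$ with $k\ll d$. The other is the corresponding theory for interaction indices.

## Appendix A: Accuracy of the estimators

### A.1 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants. We use two published results.

**Degenerate U-statistics** [16, 17]. Let $e^1,\dots,e^n$ be independent copies of $e$. Let $H$ be bounded and symmetric, with $\mathbb EH(x,e)=0$ for all $x$. For $u\ge1$, with probability at least $1-C\exp(-u)$,
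$$\Big|\sum_{s\ne t}H(e^s,e^t)\Big|\le C\Big(n\sqrt{u\,\mathbb EH^2}+nu\|H\|_{\rm op}+u^{3/2}\sqrt{n\sup_x\mathbb EH(x,e)^2}+u^2\|H\|_\infty\Big). \tag{2}$$
Here $\|H\|_{\rm op}$ is the norm of the integral operator with kernel $H$ on $L^2$ of the law of $e$.

**Timan's theorem** [18, Chapter 8]. If $g$ is 1-Lipschitz on $[a,b]$ and $K\ge1$, there is a polynomial $P$ of degree at most $K$ such that
$$|g(x)-P(x)|\le C\Big(\frac{\sqrt{(x-a)(b-x)}}K+\frac{b-a}{K^2}\Big),\qquad x\in[a,b]. \tag{3}$$

We also need an elementary property of $w$. Since $\ell/N\le\Delta\le w$, we have $|w(x)-w(y)|\le\sqrt{\Delta|x-y|}$. It follows that
$$|x-y|\le Aw(x)\quad\Longrightarrow\quad \frac{w(x)}{2+A}\le w(y)\le(1+\sqrt A)\,w(x). \tag{4}$$
In particular, $w(x)\asymp w_j$ on $I_j$.

Put $\eta=C_1\sqrt{d/(N\ell)}$ for a large absolute constant $C_1$, and let $c_0=1/(2C_1)$. In the next three lemmas we assume (1) and $\eta\le1/2$. The latter holds if $\rho<c_0$ or $\rho_{\rm sel}<c_0$, and it implies $N\ge d/\ell$.

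### A.2 Properties of the streaming statistics

**Lemma 1 (Normalization).** *Let $\theta$ be the mean of $\xi$ given the first part of the stream, and put $W_i=|\theta_i|^2$. With probability at least $1-d^{-2}$, the first part satisfies $|\hat\sigma^2-\mathbb V(Y)|\le\eta$ and, conditionally on it,*
$$\sum_i|W_i-V_i|\le\eta,\qquad \sum_iW_i\le2,\qquad \operatorname{Cov}(\xi)\preceq3\,\mathrm{Id},\qquad |\xi_i|^2\le Cn/\ell .$$

*Proof.* Each bin has expected count at least $cN\ell^2/d=cC_1^2\ell/\eta^2$, and there are at most $d^2$ bins. For large $C_1$, Chernoff's inequality and a union bound give $|p_{ib}/\hat p_{ib}-1|\le\eta$ for all bins, except with probability $d^{-2}/2$. Hoeffding's inequality gives the bound on $\hat\sigma^2$ with the same exceptional probability.

Since $\theta_{ib}=\operatorname{Cov}(Y,1_{ib})/\sqrt{\hat p_{ib}}$, we have $|W_i-V_i|\le\eta V_i$. This proves the first two displayed bounds.

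For $u\in\mathbb R^{dM}$, use $|Y-Y'|\le2$ and then the independence of the inputs:
$$\mathbb E\langle u,\xi\rangle^2\le2\,\mathbb V\Big(\sum_{i,b}\frac{u_{ib}1_{ib}}{\sqrt{\hat p_{ib}}}\Big)=2\sum_i\mathbb V\Big(\sum_b\frac{u_{ib}1_{ib}}{\sqrt{\hat p_{ib}}}\Big)\le2\sum_{i,b}u_{ib}^2\frac{p_{ib}}{\hat p_{ib}}\le3|u|^2 .$$
Finally, $|\xi_i|^2\le2/\min_b\hat p_{ib}\le3d/\ell^2\le Cn/\ell$. ∎

**Lemma 2 (Grouping).** *Condition on a first part satisfying Lemma 1, and let $C_*$ be a sufficiently large constant. With probability at least $1-d^{-2}$, we have $W_i\in I_j$ whenever $i\in G_j$, and at most $Cd^{2/3}$ groups are nonempty.*

*Proof.* With $e^s=\xi_i^s-\theta_i$,
$$T_i-W_i=\frac2n\sum_s\langle\theta_i,e^s\rangle+\frac1{n(n-1)}\sum_{s\ne t}\langle e^s,e^t\rangle. \tag{5}$$
The summands in the first sum have variance at most $3W_i$ and magnitude at most $C\sqrt{W_in/\ell}$. By Bernstein's inequality, the first term has magnitude at most $C\sqrt{W_i\ell/N}$, except with probability $d^{-4}$.

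For $H(x,y)=\langle x,y\rangle$, Lemma 1 gives $\mathbb EH^2\le9M$ and $\|H\|_{\rm op}\le3$. It also bounds both $\sup_x\mathbb EH(x,e)^2$ and $\|H\|_\infty$ by $Cn/\ell$. Thus (2) with $u=4\ell$ bounds the second term by $C\Delta$. A union bound gives $|T_i-W_i|\le Cw(W_i)$ for all $i$, with the required probability.

Let $i\in G_j$ and $T_i^+=\max\{T_i,0\}$. Then $|T_i^+-W_i|\le Cw(W_i)$ and $|T_i^+-v_j|\le w(v_j)$. By (4), $w(W_i)\asymp w(T_i^+)\asymp w(v_j)$. Hence $W_i\in I_j$ for large $C_*$.

To count the groups, note that the recursion gives $v_j\ge j\Delta$ and $\sqrt{v_{j+1}}\ge\sqrt{v_j}+\frac12\sqrt{\ell/N}$. Therefore $v_j\ge j^2\ell/(4N)$ and $w(v_j)\le3v_j/j$. For $j\ge6C_*$, every member of $G_j$ thus has $W_i\ge v_j/2\ge j^2\ell/(8N)$. Since $\sum_iW_i\le2$, at most $CN^{1/3}\le Cd^{2/3}$ groups are nonempty. ∎

**Lemma 3 (Moments under a shared output).** *Condition on first and second parts satisfying Lemmas 1 and 2. For $1\le k\le K\le\ell$,*
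$$\mathbb EU_{jk}=\sum_{i\in G_j}\Big(\frac{W_i-v_j}{w_j}\Big)^k,\qquad \mathbb V(U_{jk})\le C^K|G_j|,$$
*where $C$ does not depend on $c_*$.*

*Proof.* Write $Z^a=\theta+e^a$. The $e^a$ are independent and centered, with common covariance $\Gamma\preceq\kappa\,\mathrm{Id}$, where $\kappa=CK/N$. Each numerator in the definition of $U_{jk}$ has the form
$$(W_i-v_j)+\langle\theta_i,e_i^a\rangle+\langle\theta_i,e_i^b\rangle+\langle e_i^a,e_i^b\rangle .$$
Expand the product into $4^k$ terms. The term without any $e^a$ gives the stated mean. The others are centered, because no batch occurs twice in a product.

Fix a term with $p$ linear and $q$ bilinear factors, where $r=p+2q\ge1$. After summing over $i$ and averaging over $\pi$, it equals the average of $\langle Q,\bigotimes_{a\in A}e^a\rangle$ over all sets $A$ of $r$ batches, where
$$Q=w_j^{-p-q}\sum_{i\in G_j}\alpha_i\operatorname{Sym}\big(\theta_i^{\otimes p}\otimes \mathrm{Id}_i^{\otimes q}\big),\qquad \alpha_i=\Big(\frac{W_i-v_j}{w_j}\Big)^{k-p-q}\in[-1,1].$$
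Here $\theta_i$ and the identity matrix $\mathrm{Id}_i$ are tensors on the $i$th block of $\mathbb R^{dM}$, and $\operatorname{Sym}$ averages over permutations of the tensor positions. By independence of the batches,
$$\mathbb E\Big\langle Q,\bigotimes_{a\in A}e^a\Big\rangle^2=\langle Q,\Gamma^{\otimes r}Q\rangle\le\kappa^r\|Q\|^2 .$$
By Jensen's inequality, the same bound holds for the average over $A$. The summands of $Q$ are supported on different blocks, so they are orthogonal.

Symmetrization is an orthogonal projection, and it is unchanged if the last $2q$ positions are symmetrized first. Hence
$$\|\operatorname{Sym}(\theta_i^{\otimes p}\otimes \mathrm{Id}_i^{\otimes q})\|^2\le W_i^p\,\|\operatorname{Sym}\mathrm{Id}_i^{\otimes q}\|^2 .$$
For a standard Gaussian vector $\zeta\in\mathbb R^M$, Wick's formula states that $\mathbb E\zeta^{\otimes2q}=(2q-1)!!\operatorname{Sym}\mathrm{Id}^{\otimes q}$. Taking the inner product with $\mathrm{Id}^{\otimes q}$ gives
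$$\|\operatorname{Sym}\mathrm{Id}^{\otimes q}\|^2=\frac{\mathbb E|\zeta|^{2q}}{(2q-1)!!}=\frac{M(M+2)\cdots(M+2q-2)}{(2q-1)!!}\le\frac{(M+2K)^q}{q!}.$$
The second moment of our term is therefore at most
$$\sum_{i\in G_j}\Big(\frac{\kappa W_i}{w_j^2}\Big)^p\Big(\frac{\kappa^2(M+2K)}{w_j^2}\Big)^q\frac1{q!}.$$
Since $w_j\asymp w(W_i)$ and $K\le\ell$, the first ratio is at most $C$ and the second is at most $CK$. As $K^q/q!\le\exp(K)$, the sum is at most $C^K|G_j|$. Minkowski's inequality over the $4^k$ terms completes the proof. ∎

### A.3 Error bounds

**Theorem 4 (Profile estimation).** *For every model satisfying (1), with probability at least $1-d^{-1/10}$,*
$$\sum_{k=1}^d|\hat S_{(k)}-S_{(k)}|\le C\rho/\sigma^2 .$$

*Proof.* If $\rho\ge c_0$, the zero vector has error at most $1\le\rho/c_0$. Otherwise, condition as in Lemma 3. Put $a=d\ell/N$ and
$$\Omega=d\Delta+\sqrt a=\tau+a+\sqrt a .$$
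Since $\psi$ is subadditive and $x\le\psi(x)+\psi(x)^2$,
$$\psi(\Omega)\le\psi(\tau)+2\sqrt a\le2\ell\rho,\qquad \Omega\le6\ell^2\rho. \tag{6}$$

*Stochastic error.* The measures $\mu_j^*=\sum_{i\in G_j}\delta_{W_i}$ are feasible in Step 4, so $\Phi(\hat\mu)\le\Phi(\mu^*)$. Lemmas 2 and 3 and the Cauchy–Schwarz inequality give
$$6^K\,\mathbb E\Phi(\mu^*)\le C^K\sum_jw_j\sqrt{|G_j|}\le C^Kd^{1/3}\Big(\sum_iw(W_i)^2\Big)^{1/2}\le C^Kd^{-1/6}\,\Omega .$$
Choose $c_*\le1$ so that the last factor $C^K$ is at most $d^{1/24}$. By (6) and Markov's inequality, $6^K\Phi(\mu^*)\le\rho$ except with probability $6\ell^2d^{-1/8}$.

*Approximation error.* Let $g$ be any 1-Lipschitz function, and let $P_j$ be its approximation (3) on $I_j$. The left endpoint of $I_j$ is nonnegative, so
$$|g(x)-P_j(x)|\le C\Big(\frac{\sqrt{w(x)\min\{x,w(x)\}}}K+\frac{w(x)}{K^2}\Big),\qquad x\in I_j .$$
For any feasible family, $\mu=\sum_j\mu_j$ has mass $d$ and first moment at most 2. Cauchy–Schwarz gives $\int w\,d\mu\le2\Omega$ and $\int\sqrt{xw(x)}\,d\mu\le2\sqrt\Omega$. Using (6) and $K\asymp\ell$, we obtain
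$$\sum_j\int|g-P_j|\,d\mu_j\le C\Big(\frac{\psi(\Omega)}K+\frac\Omega{K^2}\Big)\le C\rho. \tag{7}$$

*Combining the errors.* As a polynomial in $y=(x-v_j)/w_j$, the function $P_j-g(v_j)$ is bounded by $Cw_j$ on $[0,1]$. The unit disc lies inside the Bernstein ellipse of $[0,1]$ with parameter $3+\sqrt8<6$. Bernstein's growth inequality and Cauchy's estimate therefore bound each coefficient by $C6^Kw_j$.

Constant terms cancel between $\hat\mu_j$ and $\mu_j^*$, since their masses agree. Applying (7) to both families yields
$$\Big|\sum_j\int g\,d(\hat\mu_j-\mu_j^*)\Big|\le C\rho+C6^K\big(\Phi(\hat\mu)+\Phi(\mu^*)\big)\le C\rho .$$
This holds for all $g$ simultaneously. By Kantorovich duality on the line,
$$\sum_k\int_{k-1}^k|F(u)-W_{(k)}|\,du\le C\rho .$$

Sorting does not increase $\ell_1$ distance, so replacing $W_{(k)}$ by $V_{(k)}$ costs at most $\eta\le C\rho$. Dividing the $V_{(k)}$ by $\max\{\hat\sigma^2,\sigma^2\}$ instead of $\mathbb V(Y)$ costs at most $\eta/\sigma^2$. The total failure probability is at most $2d^{-2}+6\ell^2d^{-1/8}\le d^{-1/10}$. ∎

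**Theorem 5 (Selection).** *Under (1), for every $k$, selecting the $k$ largest $T_i$ has expected regret at most $C\rho_{\rm sel}/\sigma^2$. Any set may be selected when the $T_i$ are undefined.*

*Proof.* Regret is at most one, so assume $\rho_{\rm sel}<c_0$. The selected set maximizes $\sum_{i\in A}T_i$, so its regret is at most $\sigma^{-2}\sum_i|T_i-V_i|$. On the event of Lemma 1, equation (5) gives $\mathbb V(T_i)\le C(W_i/N+M/N^2)$. Conditionally on that event,
$$\mathbb E\sum_i|T_i-V_i|\le\eta+C\big(\sqrt{d/N}+d\sqrt M/N\big).$$
The exceptional event contributes at most $d^{-2}\le\rho_{\rm sel}$. ∎

**Remark.** Both proofs use only pairwise independence of the inputs. For the unbinned indices, the profile error increases by at most the sum of the $d$ partition biases.

## Appendix B: Test problems and lower bounds

Here $o(1)$ and $o_P(1)$ refer to $d\to\infty$, uniformly over the admissible $M$ and $N$. Put $N_0=\lfloor d\sqrt M/\ell^{3/2}\rfloor$. For $N\le N_0$ both rates equal one, and a procedure may ignore extra samples. It therefore suffices to prove Theorems 8 and 9 for $N\ge N_0$.

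### B.1 Definition of the test problems

Let the inputs be uniform on $[0,1]$, with $M$ equal bins. Put $m=\lfloor M/2\rfloor$ and $\beta=2m/M\ge2/3$. A test problem has three kinds of parameters:

- numbers $\lambda_i\in[0,1]$ for $i\le d$;
- signs $\epsilon_{ij}$ for $i\le d$ and $j\le m$;
- a map $\pi$ that permutes $dN^2$ equal subintervals of $[0,1)$ by translations.

Let $g_i$ equal $\epsilon_{ij}\sqrt{\lambda_i}$ on bin $2j-1$ and $-\epsilon_{ij}\sqrt{\lambda_i}$ on bin $2j$. If $M$ is odd, let it vanish on the last bin. Put $G=\sum_ig_i(X_i)$, and let $U$ be the fractional part of $M(X_1+X_2)$. Define
$$Y=\begin{cases}1,&2\pi(U)-1\le e^{-1/2}\sin G,\\-1,&\text{otherwise.}\end{cases}$$

**Lemma 6 (Indices).** *Every test problem has $\mathbb V(Y)=1$. With $r(\lambda)=1-\beta+\beta\cos\sqrt\lambda$, its binned and unbinned first-order indices both equal*
$$S_i=\Pi\,h(\lambda_i),\qquad h(\lambda)=\frac{\beta\sin^2\sqrt\lambda}{r(\lambda)^2},\qquad \Pi=e^{-1}\prod_{j=1}^dr(\lambda_j)^2 .$$
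*Near zero, $h'(\lambda)=\beta+O(\lambda)$ and $(\log r^2)'(\lambda)=-\beta+O(\lambda)$.*

*Proof.* Given all bin labels and any one input, $\pi(U)$ is uniform. The variables $g_j(X_j)$ are independent and symmetric, with $\mathbb E\cos g_j(X_j)=r(\lambda_j)$. Therefore
$$\mathbb E[Y\mid X_i]=e^{-1/2}\sin g_i(X_i)\prod_{j\ne i}r(\lambda_j).$$
This function has mean zero and is constant on bins. The formulas follow by squaring and by Taylor expansion. ∎

### B.2 Indistinguishability

In all priors below, the signs and $\pi$ are uniform, and all parameters are independent. For $y>0$, define
$$\Lambda(y)=\min\Big\{\frac Nd\min\{y,y^2\},\ \frac{3N^2y^2}{d^2M}\Big\}.$$

**Lemma 7 (Moment matching).** *Let $N\ge N_0$ and $0<t\le1/2$. Suppose that two priors differ only in the laws of $J$ of the $\lambda_i$. In each such coordinate, suppose that both laws are supported on $\{|d\lambda-1|\le ty\}$ and have the same moments through order $D\ge0$. Then the total variation distance between the two laws of the sample is at most*
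$$2Je^{\Lambda(y)}t^{D+1}+o(1).$$

*Proof.* *Reduction to Gaussian noise.* Except with probability $O(1/d)$, the $N$ values of $U$ lie in distinct subintervals. The images of these subintervals under $\pi$ are sampled without replacement. Replacing them by independent subintervals costs $O(1/d)$ in total variation. Rounding changes each output probability by at most $1/(dN^2)$.

At total cost $O(1/d)$, we may therefore assume that the outputs are conditionally independent signs with means $e^{-1/2}\sin G$. Such a sign can be generated from $G+\zeta$, with $\zeta$ standard Gaussian, by drawing a sign with mean $\sin(G+\zeta)$. It suffices to bound the distance when $(X,G+\zeta)$ is observed.

*Bin counts.* Let $n_{ij}$ count the samples in the $j$th pair of bins of input $i$. The indicators that two samples share a bin of $X_i$ are pairwise independent. So the sum of the $M$ squared bin counts has mean at most $N+N^2/M$ and variance at most $2N^2/M$. Since $N\ge N_0\ge M$, Chebyshev's inequality gives
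$$\sum_jn_{ij}^2\le6N^2/M\quad\text{for all }i,$$
except with probability $2dM/N^2=o(1)$. Condition on inputs with this property.

*Reduction to one input.* Change the prior one coordinate at a time. When changing coordinate $i$, reveal all the other functions $g_{i'}$ and subtract them. This can only increase the distance. The remaining sufficient statistics are
$$\epsilon_{ij}\sqrt{\lambda n_{ij}}+\zeta_j,\qquad j\le m,$$
where $\lambda=\lambda_i$ and the $\zeta_j$ are independent standard Gaussians. With $\varphi$ the standard normal density, their joint density is
$$p_\lambda(z)=\prod_{j=1}^m\varphi(z_j)\cosh\big(z_j\sqrt{\lambda n_{ij}}\big)e^{-\lambda n_{ij}/2}.$$
This is an entire function of $\lambda$.

*A bound for complex $\lambda$.* Consider one factor, and write $\sqrt{\lambda n_{ij}}=u+\mathrm iv$. We have
$$|\cosh((u+\mathrm iv)z)|=\sqrt{\cosh^2uz-\sin^2vz}\le\cosh uz-\frac{\sin^2vz}{2\cosh uz}.$$
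The $L^1$ norm of this factor is thus at most $e^{v^2/2}(1-B/2)$, where
$$B=\mathbb E\frac{e^{-u^2/2}\sin^2v\zeta}{\cosh u\zeta}\ge0 .$$
Now $e^{-u^2/2}/\cosh u\zeta\ge1-u^2(1+\zeta^2)/2$ and $x^2-x^4/3\le\sin^2x\le x^2$. These inequalities give $B\ge v^2-v^4-2u^2v^2$. Hence the logarithm of the norm is at most
$$\min\{v^2/2,\ v^4/2+u^2v^2\}.$$

The distance from $(u+\mathrm iv)^2$ to $[0,\infty)$ equals $2|uv|$ if $u^2\ge v^2$, and $u^2+v^2$ otherwise. In either case, $v^4/2+u^2v^2$ is at most half the square of that distance.

Let $R=y/d$ and $|\lambda-1/d|\le R$. Factoring $\lambda-1/d$ with the principal square root shows that
$$|\operatorname{Im}\sqrt\lambda|\le|\sqrt\lambda-d^{-1/2}|\le\min\{R\sqrt d,\sqrt R\}.$$
Summing over the factors gives
$$\log\|p_\lambda\|_1\le\min\Big\{\frac N2(\operatorname{Im}\sqrt\lambda)^2,\ \frac{R^2}2\sum_jn_{ij}^2\Big\}\le\Lambda(y).$$

*Conclusion.* Expand $p_\lambda=\sum_{q\ge0}f_q\,(\lambda-1/d)^q$. Cauchy's formula gives $\|f_q\|_1\le e^{\Lambda(y)}R^{-q}$. The terms with $q\le D$ cancel between the two mixtures. Their total variation distance is therefore at most $e^{\Lambda(y)}\sum_{q>D}t^q\le2e^{\Lambda(y)}t^{D+1}$. Summing over the $J$ changes proves the lemma. ∎

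### B.3 Lower bounds

**Theorem 8 (Profile lower bound).** *Let $2\le M\le d/\ell^2$, $N\le d^2$ and $k=\lfloor d/2\rfloor$. For every estimator $\hat c_k$, some test problem satisfies*
$$\mathbb P\big(|\hat c_k-c_k|\ge c\rho\big)\ge1/3 .$$

*Proof.* *The priors.* Fix a nonzero smooth even function $\hat\phi\ge0$ supported on $1\le|\omega|\le2$. It is the Fourier transform of a real even Schwartz function $\phi$ with integral zero. The identity $|s|=\frac1\pi\int(1-\cos\omega s)\,\omega^{-2}d\omega$ gives $\int|s|\phi(s)\,ds<0$.

Normalize the positive and negative parts of $\phi$ to probability laws $\nu_+$ and $\nu_-$. These laws are symmetric and have all moments. Their characteristic functions agree on $[-1,1]$, but their first absolute moments differ.

Let $D=\lceil5\ell\rceil$ and $\gamma=\delta\rho$, where $\delta$ is a small absolute constant. Draw the $s_i$ independently, either all from $\nu_+$ or all from $\nu_-$, and set
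$$z_i=2D\sin\frac{s_i}{2D},\qquad \lambda_i=\frac{(1+\gamma z_i)^2}d .$$
Then $\lambda_i=O(\ell^2/d)$. For $q\le D$, the power $\lambda_i^q$ is a trigonometric polynomial in $s_i$ with frequencies in $[-1,1]$. Hence the two priors share their first $D$ moments.

*The samples are indistinguishable.* Put $\alpha=2D\gamma$ and $y=4\alpha+2\alpha^2$, so that $|d\lambda_i-1|\le y/2$. By the definition of $\rho$,
$$\alpha\le C\delta\max\{\sqrt{d\ell/N},\ \psi(\tau)\}.$$
If the first entry is the maximum, use $\min\{y,y^2\}\le36\alpha^2$. If the second is, use $y\le C\delta\tau$. Either way, $\Lambda(y)\le C\delta^2\ell\le\ell$ for small $\delta$. Lemma 7 with $J=d$ and $t=1/2$ bounds the total variation distance by $d^22^{-D}+o(1)=o(1)$.

*The cumulative sums differ.* We have $|z_i|\le|s_i|$, and dominated convergence gives $\mathbb E|z_i-s_i|\to0$. Let $\Pi_0\asymp1$ be the value of $\Pi$ when every $\lambda_i=1/d$. Lemma 6 and the law of large numbers give
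$$\sum_i\Big|h(\lambda_i)-h(1/d)-\frac{2\beta\gamma s_i}d\Big|\le C\gamma^2+o_P(\gamma),\qquad \Big|\log\frac\Pi{\Pi_0}\Big|\le C\gamma^2+o_P(\gamma).$$
The second bound uses $\mathbb Es_i=0$.

By symmetry and the convergence of empirical quantile functions in $L^1$, the sum of the $k$ largest $s_i$ is $d\,(\mathbb E|s_1|/2+o_P(1))$. The sum of the $k$ largest coordinates of a vector is 1-Lipschitz in $\ell_1$. Therefore
$$\big|c_k-k\Pi_0h(1/d)-\beta\Pi_0\gamma\,\mathbb E|s_1|\big|\le C\gamma^2+o_P(\gamma).$$

For small $\delta$, the two priors thus place $c_k$, with probability $1-o(1)$, in two intervals at distance at least $c\gamma$. Suppose that an estimator had error below half this distance, with probability above $2/3$, on every test problem. It would distinguish the priors with both error probabilities at most $1/3+o(1)$. This contradicts the total variation bound. ∎

**Theorem 9 (Selection lower bound).** *Let $M$ and $N$ be as in Theorem 8, and consider any rule selecting a set $A$ of $k=\lfloor d/2\rfloor$ inputs.*

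*(a) On some test problem, its expected regret is at least $c\rho_{\rm sel}$.*

*(b) There is a prior under which each index is nonzero independently with probability $1/2$, and for which the following holds. If $N=o(d\sqrt M)$, the expected fraction of nonzero indices in $A$ is at most $1/2+o(1)$.*

*Proof.* Take $\lambda_i=(1+\gamma\omega_i)/d$, with independent uniform signs $\omega_i$ and $0<\gamma\le1$. Suppose that, for every $i$, the sample laws given $\omega_i=1$ and given $\omega_i=-1$ are within total variation distance $\varepsilon$. Then $\mathbb E[\omega_i1_{\{i\in A\}}]\le\varepsilon/2$, and so
$$\mathbb E\,|\{i\in A:\omega_i=1\}|\le k/2+d\varepsilon/4. \tag{8}$$

For (a), let $\gamma=\delta\rho_{\rm sel}$ and $y=16\gamma$. For small $\delta$ we have $\Lambda(y)\le1$. Lemma 7 with $J=1$, $D=0$ and $t=1/16$ allows $\varepsilon=e/8+o(1)\le1/2$.

An optimal set contains $d/2-O(\sqrt d)$ inputs with $\omega_i=1$ on average. By (8), $A$ contains at most $3d/8$ on average. By Lemma 6, the two index values differ by at least $c\gamma/d$. The expected regret under the prior is therefore at least $c\gamma$.

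For (b), take $\gamma=1$, $y=d\sqrt M/N\to\infty$ and $t=1/y$. Then $\Lambda(y)\le3$, so Lemma 7 allows $\varepsilon=o(1)$. The claim follows from (8). ∎

**Proposition 10 (Thresholding does not recover the profile).** *Fix $M$, and let $N\to\infty$ with $N=o(d)$. Let $\hat S_i$ be the binned estimates of [1]. Form a profile by replacing any data-dependent subset of them with zero and sorting. On a test problem with every $\lambda_i=1/d$, its error is at least a positive constant, with probability tending to one.*

*Proof.* All indices equal some $s\asymp1/d$. The law of the pair (bin of $X_i$, $Y$) has chi-squared divergence $s$ from the product of its marginals. Since $Ns\to0$, the corresponding $N$-sample laws are at total variation distance $o(1)$.

Under the product law, let $n_b$ and $\bar Y_b$ be the bin counts and bin means. The unbiased variance in bin $b$ is $n_b(1-\bar Y_b^2)/(n_b-1)$. Expanding the estimator gives
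$$N\hat S_i=\sum_bn_b\bar Y_b^2-N\bar Y^2-(M-1)+o_P(1)\ \Rightarrow\ \chi^2_{M-1}-(M-1).$$
This limit has no atom at zero. Hence $\mathbb P(|\hat S_i-s|<s/2)\to0$ uniformly in $i$.

Whether retained or replaced by zero, all but $o_P(d)$ entries therefore differ from $s$ by at least $s/2$. The profile error is at least $(1-o_P(1))\,ds/2$. ∎

**Remark.** The shift $-(M-1)$ appears with a positive sign in [1, Appendix A]. The discrepancy comes from the factor $(N-1)P_k/(NP_k-1)$ there, which equals $1+(1-P_k)/(NP_k-1)$. The sign does not affect Proposition 10.
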